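# Replication-proof Bandit Mechanism Design without Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit mechanisms that deter agents from registering copies of their arms. The existing mechanisms must observe who owns each arm, so extra accounts defeat them. We show that with Bayesian agents this information is unnecessary. Suppose there are at most $K$ original arms, their means have prior densities at most $\kappa$, and the principal may leave a round unused. Without identities, fees or further transfers, we make truthful registration a dominant strategy with worst-case regret $\tilde O(\kappa K^{3/2}\sqrt T)$, and we prove that this is optimal up to logarithms in all three parameters. A second dominant-strategy mechanism has Bayesian regret $O(\log^2T)$ for fixed $\kappa$ and $K$, the optimal order even without incentives. If truthfulness need only be a Nash equilibrium, the optimal Bayesian regret is $\tilde\Theta(\min\{T,\kappa^2K^2\})$. Priors may be asymmetric, correlated and unknown to the principal. For fully informed agents, the same problem has linear regret.

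## 1 Introduction

A platform that runs a multi-armed bandit algorithm gives some traffic to every item it lists. A provider who is paid for traffic therefore has a reason to list the same item many times. Shin, Lee and Ok (2022) formalized this problem for agents who know their arms' means. Their algorithm, H-UCB, first selects an agent and then one of that agent's arms.

Shin, Esmaeili and Hajiaghayi (2023) introduced Bayesian agents, who know only a prior on their arms' means. They showed that H-UCB is then manipulable and gave a replication-proof hierarchical explore-then-commit algorithm. For $n$ agents, each with at most $L$ arms drawn i.i.d. from a discrete prior with known spacing $\Delta$, its regret is $O(nL^3\sqrt{T\ln T}/\Delta^3)$.

Both solutions ration exploration per agent, so both need to know which arms have the same owner. Yet a provider who can upload a second copy can often open a second account. Rationing per account then achieves nothing, and the problem has merely become one of verifying identities.

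We remove this assumption. In the 2023 paper, the agents' uncertainty is the source of the difficulty. We show that it is also a resource, which can take the place of identities.

**Outline of the paper.** Section 2 gives the model and Section 3 the negative results. Section 4 introduces a statistical audit and obtains the optimal worst-case regret. Section 5 treats Bayesian regret. Related works and the remaining proofs are in the appendices.

### 1.1 Contributions and techniques

**Example 1.1.** Two agents each own one Bernoulli arm with a uniformly distributed mean. If the means are much closer than $T^{-1/2}$, a replica raises an agent's share of the pulls from about $1/2$ to about $2/3$. An agent who knows this is the case gains $\Theta(T)$. For a Bayesian agent near-ties are unlikely, and a replica is worth only $\tilde O(\sqrt T)$ under successive elimination.

On the other hand, a replica has the same mean as its original in *every* realization, while two originals are usually easy to tell apart. So a prize of $\tilde O(\sqrt T)$ pulls for being different from all other arms can outweigh the gain.

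The example suggests the following question.

> *How much regret does it cost to deter replication when the principal sees only an unlabeled list of arms?*

The table summarizes our answers. All bounds are capped at $T$.

| Regret | Truthfulness | Upper bound | Lower bound |
|---|---|---|---|
| Worst-case | Dominant | $\tilde O(\kappa K^{3/2}\sqrt T)$ | $\tilde\Omega(\kappa K^{3/2}\sqrt T)$ |
| Bayesian | Nash | $\tilde O(\kappa^2K^2)$ | $\Omega(\kappa^2K^2)$ |
| Bayesian | Dominant | $O(\kappa^2K^2(K+\log^2\kappa)\log^2T)$ | $\Omega(\kappa^2K^2)$ |

Without incentives, the worst-case regret is $\Theta(\sqrt{KT})$ and the Bayesian regret is $\tilde O(\kappa K)$. The first two rows exceed these rates by the same factor, $\kappa K$. The $\log^2T$ in the third row matches the classical lower bound of Lai (1987).

Our first technique is an audit that compares one random arm with all others at increasing precision. Testing an arm also pays its owner, so a naive audit would itself reward replication. Random vetoes bound this payment for any number of copies.

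Our second technique reduces the prize from $\sqrt T$ to polylogarithmic size. A near-tie between two originals is too common to punish, but a replica turns it into a near-tie among three listed arms. Among originals, such triples are rare enough that the principal can afford to leave rounds unused whenever one appears.

## 2 Model

There are $k\le K$ original arms, partitioned arbitrarily among agents. Arm $a$ gives i.i.d. rewards in $[0,1]$ from a distribution determined by $a$ and its mean $\mu_a$. We write $O$ for the set of originals of one agent.

**Bayesian agents.** A prior on $\mu$ is *$\kappa$-smooth* if, conditionally on the other means $\mu_{-a}$, each $\mu_a$ has a density at most $\kappa$ and expectation at least $\mu_0$. We assume $K\ge4$ and $\kappa\ge8$, and fix $\mu_0\in(0,1/16]$. Hidden constants in upper bounds are polynomial in $1/\mu_0$. The density bound alone implies $\mu_0=1/(2\kappa)$ is valid, so the condition on expectations affects only the power of $\kappa$.

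**Agent's strategy.** For each $a\in O$, the agent chooses the number $c_a\ge1$ of copies to register. Copies are free and have the original's reward distribution. The *truthful* strategy is $c_a=1$ for all $a\in O$. Some of our results also cover *hiding*, $c_a=0$.

**Mechanism procedure.** The principal commits to an algorithm, the agents register, and $\mu$ is drawn. The algorithm receives the list of all registered arms in uniformly random order, with no ownership labels. In each of $T$ rounds it pulls a listed arm or *passes*. A pass yields no reward.

**Agent's payoff.** An agent receives a fixed share, normalized to one, of the rewards of its copies. If $N_a$ is the total number of pulls of copies of $a$, its payoff is
$$u_O(c)=\mathbb E\sum_{a\in O}\mu_aN_a .$$

**Information and desiderata.** The principal knows only $T,K,\kappa$ and $\mu_0$.

**Definition 2.1 (Replication-proof).** An algorithm is *replication-proof* if, for every $k\le K$, partition and $\kappa$-smooth prior, the truthful strategy maximizes each agent's payoff whatever the others register. It is *Nash replication-proof* if this holds when the others are truthful.

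Since the partition is arbitrary, the definition also covers coalitions.

**Definition 2.2 (Regret).** Under truthful registration, let $\mathrm{Reg}(\mu)=T\max_a\mu_a-\sum_a\mu_a\mathbb E[N_a\mid\mu]$. The *worst-case regret* $W$ is its supremum over all instances with at most $K$ arms. The *Bayesian regret* $B$ is the supremum of $\mathbb E\,\mathrm{Reg}(\mu)$ over all $\kappa$-smooth priors on at most $K$ arms.

Passes are charged in full.

## 3 Failure of Existing Algorithms and Lower Bounds

The hierarchical algorithms never pass. If each copy is registered under its own account, they see only an unlabeled list, and the following observation applies.

**Proposition 3.1.** *An algorithm that never passes is not Nash replication-proof.*

*Proof.* Take two single-arm agents with independent uniform means and Bernoulli rewards. By symmetry, each earns at most $T\,\mathbb E[\max(\mu_1,\mu_2)]/2=T/3$ when truthful. If one registers $j$ copies, the rival's arm is ever pulled with probability at most $T/(j+1)$. The deviator's payoff thus tends to $T/2$. ∎

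Passing is therefore necessary. The next theorem limits what it can achieve.

**Theorem 3.2.** *Every Nash replication-proof algorithm satisfies*
$$W=\Omega\Big(\min\Big\{T,\frac{\kappa K^{3/2}\sqrt T}{\log T}\Big\}\Big),\qquad B=\Omega\big(\min\{T,\kappa^2K^2\}\big).$$
*This holds even for single-arm agents, independent priors and Bernoulli rewards.*

The proof concentrates prior mass on cells too narrow for the algorithm to resolve. Within a cell, replicas increase an agent's share. The algorithm cannot punish them much, since they resemble a larger truthful market on which it must also have small regret.

**Corollary 3.3.** *If truthfulness is a Nash equilibrium for fully informed agents at every $\mu$, then $W=\Omega(T)$.*

*Proof.* Averaging over $\mu$ shows that the algorithm is Nash replication-proof for every $\kappa$. ∎

## 4 Warm-up: Optimal Worst-case Regret

From now on, let
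$$s=\kappa K,\qquad \Lambda=\lceil4\ln T\rceil,\qquad \epsilon_r=2^{-r},\qquad n_r=4^r\Lambda .$$
Our algorithms always pass if more than $K$ arms are listed. Always passing is replication-proof and has regret at most $T$. We may therefore assume that $T$ exceeds the regret bound being proved by a large constant factor. We call this the *nontrivial regime*.

**Constructing the audit.** Let $Q$ be the least nonnegative integer with $16s(Q+1)2^{-Q}\le\mu_0/16$, and put
$$v_r=2^{r-Q},\qquad P_0=\lceil16\Lambda^24^Q/\mu_0\rceil=O(s^2\Lambda^2\log^2s).$$

> **Algorithm 1: Audit$(P)$.** It lasts exactly $2P$ rounds. Unused rounds are passed.
>
> 1. Choose a target $J$, selecting each listed arm with probability $1/K$. With the remaining probability, end the audit. All other listed arms are *suspects*.
> 2. For $r=0,\dots,Q$:
>    - Each suspect independently *vetoes* with probability $v_r$. A veto ends the audit.
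>    - If $r<Q$, pull $J$ and each suspect $n_r$ times. Remove the suspects whose empirical mean on this batch differs from $J$'s by more than $2\epsilon_r$.
> 3. Pull $J$ another $P$ times.
>
> The audit also ends if Step 2 would exceed $P$ rounds.

The vetoes are the principal's coins. They are rare at coarse levels, where many originals still look alike, and certain at the last level.

**Lemma 4.1.** *Let $P\ge P_0$ and $a\in O$, and fix all multiplicities except $c_a$. Let $V_j(\mu)$ be the expected payoff of $O$ in Audit$(P)$, given $\mu$, when $c_a=j$. There is a function $\xi(\mu)\ge0$ with $\mathbb E[\xi\mid\mu_{-a}]\le\mu_0/2$ such that*
$$V_1-V_j\ \ge\ \frac PK(\mu_a-\xi)$$
*for every $j\ne1$ for which both lists have at most $K$ arms. In particular, $\mathbb E[V_1-V_j\mid\mu_{-a}]\ge\mu_0P/(2K)$.*

**Adding a learner.** We use standard phased elimination. Initially all listed arms are active. The *elimination step* of level $r=0,1,\dots$ pulls each active arm $n_r$ times. It then drops the arms whose empirical mean on this batch is more than $6\epsilon_r$ below the largest.

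**Theorem 4.2.** *Run Audit$(P)$ with $P=P_0+\lceil C\kappa K^{3/2}\sqrt{T\Lambda}\rceil$, for a large constant $C$, and then run phased elimination. This algorithm is replication-proof, and*
$$W=O\big(\kappa K^{3/2}\sqrt{T\log T}+s^2\log^2s\,\log^2T\big).$$
*In the nontrivial regime, truthfulness is the unique best response, even with hiding allowed, whenever it keeps the list within $K$ arms.*

Since $\min\{T,x\}\le\sqrt{Tx}$, we get $W=O(\kappa K^{3/2}\sqrt T\log^2T)$ for all parameter values. This matches Theorem 3.2 up to logarithms.

**Discussion 4.3.** The proof uses only the law of each of the agent's own means given the others. The incentive guarantee therefore holds for every fixed realization of the rivals' means, and it needs no common prior.

## 5 Replication-proof Algorithm with Polylogarithmic Bayesian Regret

To use a smaller prize, we need a learner under which replication is unprofitable in a close race between two originals. Let $m_r$ be the number of active arms at the start of level $r$, with $m_{-1}=m_0$. For an integer parameter $M\ge2$ and horizon $H$, let
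$$\tau_r=\sum_{i=0}^r(13M+128s\epsilon_i)n_i,\qquad R=\max\{r:\tau_r\le H/4\}.$$

> **Algorithm 2: Duel$(M)$.** For $r=0,\dots,R$:
>
> 1. If $m_r>M+128s\epsilon_r$, or if $r=R$ and $m_R\ge3$, then *halt*: pass in all remaining rounds.
> 2. If $m_{r-1}\le2$, give each active arm $6Mn_r$ extra pulls. Otherwise pass for $12Mn_r$ rounds.
> 3. Perform the elimination step of level $r$.
>
> *Final stage:* choose a surviving arm uniformly at random and pull it in all remaining rounds.

Levels $0,\dots,r$ take at most $\tau_r$ rounds. Put $g=\kappa s\Lambda^2(M+\log^2s)$. The full algorithm runs Audit$(P)$ with $P=\lceil C_2Kg\rceil$, followed by Duel$(M)$ with $H=T-2P$. Here $C_2$, and $C_1$ below, are large constants, with $C_1$ chosen first.

**Theorem 5.1.**

*(a) With $M=\Lambda$, the algorithm is Nash replication-proof and $B=O(\kappa^2K^2\log^4T)$. In the nontrivial regime the equilibrium is strict, even with hiding allowed.*

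*(b) Take $M=K$ and $P_1=P_0+\lceil C_1sK\Lambda2^R\rceil$. Whenever $m_R\ge2$, replace the last $4P_1$ rounds by Audit$(P_1)$ on the whole list, followed by $2P_1$ passes. This algorithm is replication-proof and*
$$B=O\big(\kappa^2K^2(K+\log^2\kappa)\log^2T\big).$$

*Proof sketch.* Replicating $a$ matters at level $r$ only if $\mu_a$ is within $O(\epsilon_r)$ of its best rival. A third original is also that close with probability $O(\kappa s\epsilon_r^2)$. This cancels the factor $\epsilon_r^{-2}$ in the length of the level, so a small prize covers these events.

In a race between two originals, a replica keeps three arms active. A replicating loser then forfeits the extra pulls of Step 2, and a replicating winner bears the passes. This argument fails if the rival has itself replicated, and the second audit in (b) covers that case. Under truthful play it is rarely triggered.

**Discussion 5.2.** For independent uniform priors on Bernoulli means, every algorithm has Bayesian regret $\Omega(\log^2T)$ (Lai, 1987; Kaufmann, 2018). The dependence on $T$ in (b) is therefore optimal.

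If the parameters are unknown, one can set $K=\kappa=\lceil\log T\rceil$ and $\mu_0=1/(2\kappa)$. For each fixed market with bounded conditional densities and all large $T$, truthfulness is then dominant and the Bayesian regret is polylogarithmic.

## 6 Conclusion

Replication by Bayesian agents can be deterred without observing ownership, although for fully informed agents this forces linear regret. We determined, up to logarithms, the optimal worst-case regret in dominant strategies and the optimal Bayesian regret in Nash equilibrium.

A factor $K$ remains open for Bayesian regret in dominant strategies. Our assumptions also differ from those of Shin et al. (2023): we need bounded densities and the option to pass, while they need discrete priors and identities. As in their work, replicas are exact. We do not treat agents who can deliberately change a copy's mean.

## Appendix A. Related Works

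The closest works are Shin et al. (2022, 2023). We take the game and the solution concept from them, and the Bayesian agents from the latter. Choly et al. (2026) study fresh identities that exploit a platform's exploration, and deter them by pricing identities. Rewarding strategic arms with bonuses appears in Braverman et al. (2019) and Ben Yahmed et al. (2025), where arms manipulate rewards rather than replicate.

False identities are studied more broadly by Douceur (2002) and Yokoo et al. (2004). Mazorra and Della Penna (2023) deter them by shrinking the total allocation as the number of participants grows. Our passes apply that idea to the number of statistically unresolved arms, and Corollary 3.3 is a bandit counterpart of their inefficiency result. Gafni et al. (2020) and Pan et al. (2024) show that Bayesian notions of Sybil-proofness permit more than ex-post notions in auctions with payments.

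Phased elimination follows Even-Dar et al. (2006) and Auer and Ortner (2010). Combining rare inspection with high stakes goes back to Becker (1968). The use of bounded densities to make near-ties rare follows smoothed analysis (Spielman and Teng, 2004).

## Appendix B. Proof of Theorem 3.2

**The markets.** All rewards are Bernoulli and all means are independent. There are $n=\lfloor K/2\rfloor$ single-arm *contestants* and one *anchor*, whose mean is uniform on $[1/4,3/8]$. Fix disjoint intervals of length $h$ in $[1/2,3/4]$, called *cells*. A contestant's mean has density $\kappa$ on the cells, with total mass at most $1/n$ there. Otherwise it is *low*, that is, uniform on $[0,1/8]$. This prior is $\kappa$-smooth.

Let $E_t$ be the event that $\mu_1$ lies in a cell, no mean lies in a higher cell, and exactly $t$ other contestants share its cell. Suppose contestant 1 registers $j\ge2$ copies. Let $L$ count the rounds of that run not spent on arms in its cell.

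**Lemma B.1.** *If $h\le\min\{1/16,\sqrt{j/T}/40\}$, a Nash replication-proof algorithm satisfies*
$$\frac T{32}\Pr(E_1)-T\Pr(E_{\ge2})\le\mathbb E[L\mathbf 1_{E_0\cup E_1}]+\frac Bn .$$

*Proof.* Consider truthful play first. If some mean lies in a cell, the contestants earn at most $T\max_a\mu_a$ in total. Otherwise each pull of a contestant earns at most $1/8$ and incurs regret at least $1/8$, so this case contributes at most $B$. Let $z$ be the left endpoint of contestant 1's cell. By symmetry, its truthful payoff is at most
$$T\,\mathbb E[\mu_1\mathbf 1_{E_0}]+\frac T2\mathbb E[(z+h)\mathbf 1_{E_1}]+T\Pr(E_{\ge2})+\frac Bn .$$

Now consider the deviation, and fix means in $E_1$. Let $y$ be the mean of the rival in the cell. If $y$ were equal to $\mu_1$, symmetry would give the rival at most $T/(j+1)$ expected pulls. By the chain rule, the KL divergence from that run to the actual run is at most $\frac T{j+1}\cdot\frac{16}3h^2$. Pinsker's inequality then bounds the rival's actual expected pulls by $T/3+T/24=3T/8$. The deviation therefore earns at least
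$$T\,\mathbb E[\mu_1\mathbf 1_{E_0}]+\frac{5T}8\mathbb E[z\mathbf 1_{E_1}]-\mathbb E[L\mathbf 1_{E_0\cup E_1}].$$
Compare the two displays, using $z/8-h/2\ge1/32$. ∎

**Worst-case regret.** Set
$$j=n,\qquad m=100+\Big\lceil\frac{40\sqrt{T/n}}{n\kappa}\Big\rceil,\qquad h=\frac1{n\kappa m}\le\frac1{16m}.$$
Use $m$ cells with left endpoints $1/2+i/(4m)$, for $0\le i<m$. Each has mass $1/(nm)$, so
$$\Pr(E_1)\ge\frac{(1-1/n)^{n-1}}{nm}\ge\frac1{enm},\qquad \Pr(E_{\ge2})\le\frac1{2nm^2}.$$

The deviating list has $2n\le K$ arms. It is indistinguishable from a truthful list with the same means, so its regret is at most $W$. Let $\gamma$ be the distance from $z$ to the largest mean below $z$. On $E_0\cup E_1$, each round counted by $L$ has regret at least $\gamma$. Hence $\mathbb E[L\mid\mu]\le W/\gamma$ there.

A mean $i$ cells below $z$ is at distance at least $i/(8m)$. A mean outside the cells is at distance at least $1/8$. Therefore
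$$\mathbb E[L\mathbf 1_{E_0\cup E_1}]\le\frac Wn\Big(8+\sum_{i=1}^{m-1}\frac1m\cdot\frac{8m}i\Big)\le\frac Wn(16+8\ln m).$$
Lemma B.1, together with $B\le W$ and $m\ge100$, gives $T/(160m)\le W(17+8\ln m)$. This is the first bound.

**Bayesian regret.** Set
$$j=2,\qquad m=100+\Big\lceil\frac{20\sqrt T}{n\kappa}\Big\rceil,\qquad h=\frac1{2n\kappa m},\qquad\lambda=n\kappa h=\frac1{2m}.$$
Let $I_i=[1/2+ih,1/2+(i+1)h)$ for $0\le i\le m+1$, and let $I$ be their union.

First consider an auxiliary market with the anchor and $n+1$ contestants. Each contestant has density $\kappa$ on $I$, a mass of at most $1/n$, and is otherwise low. Let $L(x,x')$ be the expected number of rounds not spent on arms in $I$, given that exactly two means lie in $I$ and equal $x,x'$. Define $L(x,x',y)$ likewise for three. Each such round has regret at least $1/8$, so
$$8B\ge\frac{(n\kappa)^2}{2e}\int_{I^2}L+\frac{(n\kappa)^3}{8e}\int_{I^3}L. \tag{B.1}$$

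We next pass from near-ties to exact ties. As a function of $x'$, the probability of a history is proportional to $(x')^\alpha(1-x')^\beta$ with $\alpha+\beta\le T$. The logarithm of this function has second derivative at least $-16T$ on $[1/2,3/4]$. By Taylor's theorem and Jensen's inequality, its average over $[x-h,x+h]\subseteq I$ is at least $e^{-8Th^2}\ge1/2$ times its value at $x$. Summing over histories gives
$$\int_{x-h}^{x+h}L(x,x')\,dx'\ge hL(x,x),$$
and the same holds with a third argument $y$.

For $1\le i\le m$, let $\ell_i$ be the average of $L(x,x)$ over $I_i$, and $\ell_i'$ the average of $L(x,x,y)$ over $I_i^2$. Then (B.1) yields $64eB\ge\sum_i\lambda^2(\ell_i+\lambda\ell_i')$. So some $i$ satisfies $\lambda(\ell_i+\lambda\ell_i')\le128eB$.

Now apply Lemma B.1 to the $n$-contestant market whose only cell is $I_i$. With $q=\lambda/n$,
$$\Pr(E_0)\le q,\qquad q\lambda/4\le\Pr(E_1)\le q\lambda,\qquad\Pr(E_{\ge2})\le q\lambda^2/2.$$
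The deviating list has $n+2$ arms, as in the auxiliary market. Thus $\mathbb E[L\mid E_0]=\ell_i$ and $\mathbb E[L\mid E_1]=\ell_i'$. Multiplying the lemma by $n$, we obtain
$$T\lambda^2\Big(\frac1{128}-\frac\lambda2\Big)\le(128e+1)B.$$
Since $\lambda\le1/200$, it follows that $B=\Omega(T/m^2)=\Omega(\min\{T,\kappa^2K^2\})$. ∎

## Appendix C. Preliminaries for the Upper Bounds

**Coupling.** We couple runs on different lists by drawing, in advance, each potential copy's batches, veto coins and random priority in the list. Each phase uses fresh batches and coins.

Call the batches *clean* if every batch of size $n_r\le T$ has empirical mean within $\epsilon_r$ of its expectation. There are at most $3K^2\Lambda$ such batches. By Hoeffding's inequality, they are clean with probability at least $1-T^{-3}$, for every $\mu$. We work with clean batches and account for the remaining event by an additive $O(T^{-2})$. We credit each pull with its arm's mean, which leaves expected payoffs unchanged.

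**Near-ties.** Gaps are measured from the best listed mean $\mu^*$. Let $D_a=|\mu_a-\max_{b\ne a}\mu_b|$, where $b$ ranges over listed originals. Let $\Delta_3$ be the gap of the third-best listed original, or $1$ if there is none.

**Lemma C.1.** *For a $\kappa$-smooth prior and $x>0$:*

1. $\Pr(D_a\le x\mid\mu_{-a})\le2\kappa x$.
2. *The number of suboptimal originals with gap at most $x$ has expectation at most $sx$. It is at least $t$ with probability at most $\binom Kt(\kappa x)^t\le(esx/t)^t$.*
3. $\Pr(D_a\le x,\ \Delta_3\le x)\le4\kappa sx^2$.

*Proof.* Part 1 is immediate. The density bound survives conditioning on fewer coordinates. By the chain rule, any $t$ means thus have joint density at most $\kappa^t$ given the rest.

In part 2, the $t$ means lie in an interval of length $x$ below the maximum of the rest. Take a union bound.

In part 3 we may assume $x<1$. Let $b$ be the second-best original other than $a$. Both $\mu_a$ and $\mu_b$ lie within $x$ of the maximum of the rest. A union bound over $b$ gives $K(2\kappa x)^2$. ∎

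**Elimination.** For $\Delta\in(0,1]$, let $d(\Delta)$ be the integer $d$ with $4\epsilon_d<\Delta\le8\epsilon_d$.

**Lemma C.2.** *With clean batches, phased elimination has the following properties.*

1. *Optimal arms are never dropped. An arm with gap $\Delta>0$ is dropped at level $d(\Delta)$ or $d(\Delta)+1$. Arms active at level $r$ have gap at most $16\epsilon_r$.*
2. *Suppose two lists have the same best mean and differ only in arms with gap at least $D>0$. Then their active sets coincide from level $d(D)+2$ on.*

*Proof.* By induction the optimal arms are active, so empirical gaps at level $r$ are within $2\epsilon_r$ of true gaps. Hence an arm stays if $\Delta\le4\epsilon_r$ and is dropped if $\Delta>8\epsilon_r$. This gives part 1.

For part 2, suboptimal arms with $d(\Delta)\le d(D)$ are gone after level $d(D)+1$ in both runs. All other arms are common to both lists and active at level $d(D)+1$. From that level on, the largest empirical mean belongs to one of them, because its arm has gap at most $2\epsilon_r$. They therefore face the same tests in both runs. ∎

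## Appendix D. Proof of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* More than $\Lambda/v_r$ suspects all fail to veto at level $r$ with probability at most $e^{-\Lambda}$. Outside these events, since $n_r=\Lambda4^Qv_r^2$, Step 2 takes at most
$$\sum_{r<Q}(1+\Lambda/v_r)n_r\le2\Lambda^24^Q\le P$$
rounds. So the time limit and unclean batches together affect the comparisons below by less than $1$.

For each listed arm $x$ that is not a copy of $a$, define
$$\theta_x=\sum_{r=0}^Qv_r\mathbf 1\{|\mu_x-\mu_a|\le8\epsilon_r\},\qquad\theta=\sum_x\theta_x .$$
Smoothness gives $\mathbb E[\theta\mid\mu_{-a}]\le16s(Q+1)2^{-Q}\le\mu_0/16$.

Suppose one of $x$ and a copy of $a$ is the target. Then the other is a suspect at level $r$ only if the $r$th indicator equals one, so it vetoes with probability at most $\theta_x$. We also use the bounds
$$j(1-v)^{j-1}\le1/v,\qquad j^2(1-v)^{j-1}\le2/v^2, \tag{D.1}$$
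which hold because binomial probabilities are at most one.

*The target is $x$.* Compare with the run in which $c_a=0$. Copies of $a$ affect other arms only through vetoes. With $c_a=1$, the agent therefore loses at most $2P\theta_x$ in expectation.

With $c_a=j\ge2$, no other arm gains pulls. If $m$ copies of $a$ are suspects at level $r$, they expect at most $m(1-v_r)^mn_r\le n_r/v_r\le Pv_r$ pulls there. So the agent gains at most $P\theta_x$.

*The target is a copy of $a$.* If $c_a=1$, Step 3 is reached with probability at least $1-\theta$, and the agent earns at least $P(\mu_a-\theta)$.

If $c_a=j\ge2$, the other copies remain suspects and $v_Q=1$, so Step 3 is never reached. Pulls occur at level $r$ with probability at most $(1-v_r)^{j-1}$. Sum over the $j$ possible targets and apply (D.1). The copies of $a$ expect at most $\sum_{r<Q}2n_r/v_r^2=2Q\Lambda4^Q$ pulls. Each other arm $x$ expects at most $P\theta_x$ pulls.

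Each target has probability $1/K$, whatever the list. Up to the error above, we conclude that
$$K(V_1-V_0)\ge P(\mu_a-3\theta),\qquad K(V_j-V_0)\le2P\theta+2Q\Lambda4^Q\quad(j\ge2).$$
Take $\xi=5\theta+(2Q\Lambda4^Q+K)/P$. Since $Q\le\Lambda$ and $K\le4^Q$, the second term is at most $3\mu_0/16$. Hence $\mathbb E[\xi\mid\mu_{-a}]\le\mu_0/2$. ∎

*Proof of Theorem 4.2.* Fix $a\in O$ and the other multiplicities. We compare $c_a=1$ with $c_a=j\ne1$ during the $H=T-2P$ learning rounds, assuming both lists have at most $K$ arms.

If no other original is listed, $c_a=1$ earns the maximum $\mu_aH$. Otherwise, levels $0,\dots,d(D_a)+1$ take at most $\tau=O(K\Lambda/D_a^2)$ rounds in either run. There are two cases.

- If $a$ is best, the first run pulls only $a$ afterwards. It earns at least $\mu_aH-\tau$, and no run earns more than $\mu_aH$.
- If $a$ is not best, both runs afterwards follow the same sequence of pulls, by Lemma C.2, up to a time shift of at most $\tau$.

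The gain is thus at most $\min\{T,2\tau\}$. By Lemma C.1, its expectation given $\mu_{-a}$ is $O(\kappa\sqrt{KT\Lambda})$. For large $C$, this is strictly below the audit loss $\mu_0P/(2K)$ from Lemma 4.1. So $c_a=1$ is strictly better than $c_a=j$.

Now take any deviation whose list has at most $K$ arms. First reduce its multiplicities to one, and then restore hidden arms, one original at a time. If the truthful list has at most $K$ arms, so does every intermediate list. Each step strictly increases the payoff. Deviations with longer lists earn zero. Finally, if the truthful list exceeds $K$ arms, so does every replicating list. This proves the incentive claims.

The audit incurs regret at most $2P$. By Lemma C.2, elimination incurs at most
$$O(1)+\sum_r16\epsilon_r\min\{T,Kn_r\}=O(\sqrt{KT\Lambda}).\qquad∎$$

## Appendix E. Proof of Theorem 5.1

We have $P_0=O(Kg)$, $R\le\Lambda$ and $\tau_r=\Theta(\Lambda(M4^r+s2^r))$. In the nontrivial regime, $T/(Kg)$ exceeds any constant we choose. Hence $H\ge T/2$, the ratio $2^R/s$ exceeds any constant we choose, and
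$$H=\Theta(\tau_R)=\Theta(Mn_R).$$

### E.1 The gain from deviating in Duel

Fix a *baseline* list and a nonempty set $Z\subseteq O$ of originals listed once in it. The *deviation* either replicates every member of $Z$, or has $Z=\{a\}$ and hides $a$. Both lists have at most $K$ arms. If the baseline contains just one original, it earns the maximum $\mu^*H$. So assume that it contains at least two.

With gaps measured in the baseline, put
$$D=\min_{a\in Z}D_a,\qquad d=d(D),\qquad d'=\min\{d,R\},\qquad f=d(\Delta_3).$$
Let $\Gamma$ be the gain of $O$ from the deviation in Duel$(M)$, given the means and batches, averaged over the final random choice.

**Lemma E.1.** *Suppose the batches are clean and the baseline does not halt before level $R$.*

1. *$\Gamma\le O(\tau_{d'})$.*
2. *Suppose also that, for each $a\in Z$, the best original other than $a$ is listed once in the baseline. Then*
$$\Gamma\le O\big(\tau_{\min\{d',f\}}+(M+s)\Lambda2^{d'}\big).$$

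*Proof of part 1.* If $d+2>R$, then $\Gamma\le H=O(\tau_{d'})$. So assume $d+2\le R$.

If the best original is in $Z$, it is the baseline's only active arm from level $d+2$ on. It receives every round after that level. Hence the baseline earns at least $\mu^*H-\tau_{d+2}$, and $\Gamma\le\tau_{d+2}$.

Otherwise Lemma C.2(2) applies. If the deviation halts by level $d+2$, it earns at most $\tau_{d+2}$. If it does not, the runs agree after that level, except that their final stages may differ in length by at most $\tau_{d+2}$. Thus $\Gamma\le2\tau_{d+2}$.

*Proof of part 2.* If $d'<f+3$, use part 1. So assume $d'\ge f+3$. Then $D<\Delta_3/4$, and the original $a\in Z$ attaining $D$ is one of the two best. Let $b$ be the other.

Both are listed once in the baseline, and no other arm is active there from level $f+2$ on. The baseline therefore never halts, and every round after level $f+2$ goes to $a$ or $b$. There are four cases.

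*Case 1: $b\in O$.* In the baseline, the worse of $a,b$ gets $O(Mn_{d'})$ pulls. Indeed, it is dropped by level $d+1$ if $d<R$, and otherwise $H=O(Mn_{d'})$. Its gap is at most $8\epsilon_{d'}$. So the baseline earns at least $\mu^*H-\tau_{f+2}-O(M\Lambda2^{d'})$, while the deviation earns at most $\mu^*H$.

*Case 2: $b\notin O$ and $a$ is hidden.* In the deviation, $b$ is best and every other arm has gap at least $\Delta_3/2$. Those arms are gone after level $f+2$, so the deviation earns at most $\tau_{f+2}$.

In the remaining cases $a$ is replicated. The deviation then has $m_r\ge3$ at each level $r\le d'$ that it reaches. In particular, it halts unless $d\le R-1$.

*Case 3: $b\notin O$ and $\mu_a<\mu_b$.* The copies of $a$ are dropped by level $d+1$. They therefore get neither extra pulls nor the final stage. By Step 1, they receive at most
$$\sum_{r\le d'+1}(M+128s\epsilon_r)n_r\le6Mn_{d'}+O(s\Lambda2^{d'})$$
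pulls. The agent's other arms earn at most $\tau_{f+2}$. In the baseline, $a$ is active at level $d'$ and $m_{d'-1}\le2$, so $a$ gets $6Mn_{d'}$ extra pulls. Hence $\Gamma\le\tau_{f+2}+O(s\Lambda2^{d'})$.

*Case 4: $b\notin O$ and $\mu_a>\mu_b$.* If the deviation halts, it earns at most $\mu^*H/4$. The baseline gives $a$ a final stage of at least $3H/4$ rounds with probability at least $1/2$, so $\Gamma\le0$.

Otherwise $d\le R-1$, and the deviation passes for $12Mn_{d+1}$ rounds at level $d+1$. It earns at most $\mu^*(H-12Mn_{d+1})$. In the baseline, $b$ gets at most $\frac43(6M+1)n_{d+1}\le12Mn_{d+1}$ pulls. Hence $\Gamma\le\tau_{f+2}$. ∎

We now take expectations. The inequality $d\ge r$ implies $D\le8\epsilon_r$, and $f\ge r$ implies $\Delta_3\le8\epsilon_r$. Lemma C.1 and a union bound over $Z$ give
$$\Pr(d\ge r)=O(|Z|\kappa2^{-r}),\qquad\Pr(d\ge r,\ f\ge r)=O(|Z|\kappa s4^{-r}).$$
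Summing over $r\le R$, the bound in Lemma E.1(2) has expectation
$$O(|Z|M\kappa s\Lambda^2)=O(|Z|g). \tag{E.1}$$
For $Z=\{a\}$ and $M=K$, the bound in Lemma E.1(1) has expectation, given $\mu_{-a}$, at most
$$O(s\Lambda2^R+g). \tag{E.2}$$

### E.2 Incentives in part (a)

Let $M=\Lambda$. A list without replicas halts at level $r<R$ only if at least $t=\Lambda+\lfloor128s\epsilon_r\rfloor$ suboptimal originals have gap at most $16\epsilon_r$. By Lemma C.1, this has probability at most $(e/8)^t\le e^{-\Lambda}$. So Lemma E.1(2) applies to any such baseline, outside an event that contributes $O(1)$.

Suppose the others are truthful and the agent's list has at most $K$ arms. Let $Z$ be its set of replicated originals. Reducing all their multiplicities to one costs $O(|Z|g)$ in Duel, by (E.1). It gains at least $|Z|\mu_0P/(2K)$ in the audit, by $|Z|$ applications of Lemma 4.1. For large $C_2$, the net change is positive unless $Z$ is empty.

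The list now has no replicas. The same comparison shows that restoring each hidden original strictly increases the payoff. Lists with more than $K$ arms earn zero. Truthfulness is therefore a strict equilibrium.

### E.3 Incentives in part (b)

Let $M=K$, so that no run halts before level $R$. In the nontrivial regime, $4P_1\le H/2$. Moreover,
$$P_1\kappa2^{-R}=O(g). \tag{E.3}$$
Fix $a\in O$ and arbitrary other multiplicities. Compare $c_a=1$ with $c_a=j\ge2$. Let $\Gamma$ be the gain in Duel as above, and let $\Gamma'$ be the gain after the last rounds are replaced. Write $V_j$ and $\xi$ for the quantities of Lemma 4.1 in the second audit. There are three cases.

1. *$d+2>R$.* Then $\Gamma'\le\Gamma+8P_1$. Given $\mu_{-a}$, this case has probability $O(\kappa2^{-R})$.
2. *$d+2\le R$ and $a$ is not best.* The runs have the same active set at level $R$ and the same rounds replaced. So $\Gamma'=\Gamma-(V_1-V_j)\mathbf 1\{m_R\ge2\}$.
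3. *$d+2\le R$ and $a$ is best.* The baseline has $m_R=1$, is unmodified, and earns at least $3\mu_aH/4$. If $j=2$, the deviation exchanges $4P_1$ pulls of $a$ for an audit worth at most $2P_1\mu_a$. If $j\ge3$, it halts and earns at most $\mu_a(H/4+2P_1)$. Either way, $\Gamma'\le\Gamma^+-2P_1\mu_a$.

Let $b$ be the best listed original other than $a$. It is determined by $\mu_{-a}$.

*Suppose $b$ is replicated.* Then $m_R\ge2$ throughout the second case. In all three cases,
$$\Gamma'\le\Gamma^+-\frac{P_1}K(\mu_a-\xi)+9P_1\mathbf 1\{d+2>R\}.$$
By (E.2), (E.3) and Lemma 4.1,
$$\mathbb E[\Gamma'\mid\mu_{-a}]\le O(s\Lambda2^R)-\frac{\mu_0P_1}{2K}+O(g).$$
The constant in the first term does not depend on $C_1$. For large $C_1$, the right side is therefore at most $O(g)$.

*Suppose $b$ is listed once.* Let $F$ be the event that the two best originals other than $a$ are within $16\epsilon_R$ of each other. In the second case, $m_R\ge2$ implies $F$. Hence
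$$\Gamma'\le\Gamma^++8P_1\mathbf 1\{d+2>R\}+\frac{P_1}K\xi\mathbf 1_F .$$
Lemma E.1(2) applies to $\Gamma$. The event $F$ is determined by $\mu_{-a}$ and has probability at most $16s2^{-R}$. By (E.1) and (E.3), these realizations contribute $O(g)$ to $\mathbb E\Gamma'$.

Thus $\mathbb E\Gamma'\le O(g)$. For large $C_2$, this is below the loss $\mu_0P/(2K)$ in the first audit. Removing replicas one original at a time, as in Appendix D, proves replication-proofness.

### E.4 Regret

Under truthful play, unclean batches and halts before level $R$ contribute $O(1)$. Lemmas C.1 and C.2 give $\Pr(m_r\ge3)=O(s^24^{-r})$ and $\Pr(m_R\ge2)=O(s2^{-R})$. The remaining contributions are as follows.

- The first audit costs at most $2P=O(Kg)$.
- The passes in Step 2 cost $\sum_{r\le R}O(Mn_rs^24^{-r})=O(Ms^2\Lambda^2)$.
- Halting at level $R$ costs $O(Hs^24^{-R})=O(Ms^2\Lambda)$.
- At level $r$, there are $O(s\epsilon_r)$ active suboptimal arms in expectation. Each has gap at most $16\epsilon_r$ and gets $O(Mn_r)$ pulls, where the final stage is counted with level $R$. The total cost is $O(Ms\Lambda^2)$.
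- In part (b), the replaced rounds cost $O(P_1s2^{-R})=O(Kg)$, by (E.3).

Hence $B=O(Kg)=O\big(s^2(M+\log^2s)\log^2T\big)$. Taking $M=\Lambda$ gives (a), and taking $M=K$ gives (b). ∎
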